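\documentclass{article}
\usepackage{amsmath,amssymb}
\def\Q{\mathcal Q}
\def\G{\mathcal G}
\def\Hs{\mathcal H}
\def\Ex{\mathbb E}
\def\Nor{\mathcal N}

\begin{document}

\title{The Price of Unlocking Bound Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multipartite bound information can become useful when some of the parties share a secret key. We ask how large this key must be. Given unlimited realizations of a distribution, the {\em price} is the asymptotic number of secret bits that one group spends per secret bit obtained by a larger group. For every $n$-party distribution of Masanes and Ac\'{\i}n whose normalized weights are all at most one, or all outside the interval $(0,1)$, we show that the price is $0$, $1$ or $\infty$, and determine which. In particular, the original example of bound information extends a two-party key to three parties without loss. For the three-party distributions with weights $(\lambda,L,L)$, where $0<\lambda<1\le L$, we prove that the price is within $3/2$ of $\log L/\log(1/\lambda)$. It follows that there are infinitely many distributions with bound information and the same distillable splittings, no two of which are interconvertible by local operations and public communication, at any rate.
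\end{abstract}

\section{Introduction}

In information-theoretic cryptography a secret key is a consumable good. The one-time pad uses up one key bit per message bit, and local operations and public communication (LOPC) cannot replace it. New key has to be distilled from correlations that the eavesdropper does not fully know \cite{Maurer,AC}.

Some correlations cannot be created by LOPC and yet yield no key. Gisin and Wolf conjectured the existence of such {\em bound information} \cite{GW}. Ac\'{\i}n, Cirac and Masanes found it for three parties \cite{ACM}, and Pauwels, Gisin and Renner recently found it for two \cite{PGR}. Masanes and Ac\'{\i}n \cite{MA} placed the three-party example in an $n$-party family and determined which groups must be together for distillation to succeed. They remark that a group need not meet, since a large enough common key serves as well.

In this work we ask how large that key has to be. The realizations of the distribution are free, and we count only the key that is spent and the key that is gained. We call their ratio the {\em price}.

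Little seems to be known about this quantity. For the example $P_1$ of \cite{ACM}, a private channel between two of the parties unlocks $1/3$ of a secret bit per realization. Encrypting one party's data gives price $3$, and compressing them first \cite{SW} gives about $2.75$. The closest earlier result is due to Prettico and Bae \cite{PB}. They showed that a different, four-party distribution, derived from the Smolin state, extends a three-party secret bit to the fourth party. We know of no earlier lower bound on a finite price beyond the value $1$ that follows from bipartite splittings.

We obtain two main results. First, for two subfamilies that include all the examples of \cite{MA}, a key held by one group can be extended either without loss or not at all (Theorem 5). Second, for the three-party members with bound information that are symmetric in the two key holders, we find the price up to an additive constant, and it can be arbitrarily large (Theorem 7). The lower bound holds for all interactive protocols. Since LOPC cannot lower the price, it separates kinds of bound information that have the same distillable splittings.

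\subsection{Examples}
\label{exsec}

The following examples are justified in sections \ref{exconstr} and \ref{purif}. All rates are asymptotic, and the bound information is available in unlimited supply.

{\bf Example 1.} With $P_1$, each secret bit of Bob and Clare can be turned into one secret bit of Alice, Bob and Clare.

{\bf Example 2.} Suppose that each pair of these parties shares one secret bit. By LOPC they obtain $3/2$ bits of three-party key. With $P_1$ they obtain $2$.

{\bf Example 3.} For every $n\ge3$ there is a non-distillable distribution, with one bit per party, that extends the key of two given parties to all $n$ without loss.

{\bf Example 4.} For every $R\geq 0$ there is a three-party distribution that is distillable across the same splittings as $P_1$, and whose price is within $3/2$ of $R$.

{\bf Example 5.} There is an infinite sequence of such distributions in which each can be prepared by LOPC from the earlier ones, and from none of the later ones.

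\section{Bipartite secret correlations}

We recall two facts about the key-agreement model of \cite{Maurer,AC}. Two honest parties and Eve hold independent realizations of finite random variables $(X,Y,E)$. The honest parties talk over an authenticated channel that Eve can read. Logarithms are natural unless stated otherwise, and $D(\cdot\|\cdot)$ denotes relative entropy.

The first fact is an upper bound. If Eve can generate a variable $J$ from $E$, the secret-key rate is at most $I(X:Y|J)$ \cite{Maurer,MW}.

The second is a lower bound. Slepian--Wolf coding \cite{SW} followed by privacy amplification \cite{BBCM} attains every rate below $H(X|E)-H(X|Y)$, with vanishing error in total variation. Only the holder of $X$ speaks, and the same random hash serves several receivers holding $Y_1,Y_2,\ldots$ Hence all of them obtain a common key at any rate below
\begin{equation}
H(X|E)-\max_j H(X|Y_j).
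\label{oneway}
\end{equation}

\section{Multipartite secret correlations}

Let $\Q=\{1,\ldots,n\}$ be the honest parties, and let $P(A_1,\ldots,A_n,E)$ be a finite distribution. Fix sets $\emptyset\ne\Hs\subset\G\subset\Q$. The parties in $\Hs$ initially share a uniform key $W$ of entropy $w$, independent of everything else.

A {\em protocol} uses any finite number of realizations of $P$, finite private randomness, and finitely many public messages. All $n$ parties may take part. We write $X_i$ for the data of party $i$, meaning her realizations and her private randomness, and $F$ for the transcript. In a protocol, symbols such as $E$ stand for the whole string of realizations.

Each party $i\in\G$ outputs a value $K_i$ in a set of size $e^k$. The {\em error} $\epsilon$ is the total variation distance between $((K_i)_{i\in\G},E,F)$ and the same tuple with all $K_i$ replaced by a single uniform variable independent of $(E,F)$. Coupling the two tuples and using Fano's inequality gives
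\begin{equation}
H(K_i|K_j)\le\delta,\qquad H(K_i|E,F)\ge k-\delta,\qquad \delta=\epsilon k+\log 2 .
\label{fano}
\end{equation}

The {\em price} $\pi(P)$ of extending a key from $\Hs$ to $\G$ is the infimum of $\liminf w/k$ over sequences of protocols with $k\to\infty$ and $\epsilon\to0$. It is $\infty$ if there is no such sequence.

\subsection{Bipartite splittings}

Consider a splitting of $\Q$ into two halves. A further variable $J$, attached to each realization and possibly real-valued, {\em separates} the splitting if the variables of the two halves are independent given $J$. The splitting is {\em closed} if Eve can generate such a $J$ from $E$.

\bigskip

{\bf Lemma 1:} {\em If $J$ separates a splitting, the data of the two halves are independent given $(J,F,W)$. If moreover $\Hs$ lies in one half, and $W$ is counted among the data of that half, they are independent given $(J,F)$.}

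\bigskip

{\em Proof:} Each message is a function of the earlier messages and of what its sender holds. So the indicator of $F=f$ is a product $g_f h_f$, where $g_f$ depends on the data of one half and on $W$, and $h_f$ on the data of the other half and on $W$. Multiplying a product distribution by $g_fh_f$ leaves a product distribution. If $\Hs$ lies in one half, only one factor depends on $W$. $\Box$

\bigskip

{\bf Lemma 2:} {\em Suppose that a splitting is closed by $J$ and has members of $\G$ on both sides. Then every protocol satisfies
\begin{equation}
w\ \ge\ k-2\delta+I(W:F|J),
\label{budget}
\end{equation}
so $\pi(P)\ge1$. If $\Hs$ lies in one half, then $\pi(P)=\infty$.}

\bigskip

{\em Proof:} Take $i,j\in\G$ on opposite sides. By Lemma 1 and (\ref{fano}),
\[
H(K_i|J,F,W)=H(K_i|J,F,W,K_j)\le\delta .
\]
Since $J$ is generated from $E$, we also have $H(K_i|J,F)\ge k-\delta$. Therefore $H(W|J,F)\ge k-2\delta$. This is (\ref{budget}), because $H(W|J)=w$. If $\Hs$ lies in one half, the same argument without $W$ gives $k\le2\delta$, so $k$ stays bounded as $\epsilon\to0$. $\Box$

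\subsection{Preparing one distribution from another}

We say that $P'$ can be {\em prepared} from $P$ if the following holds for every $\zeta>0$. Some LOPC protocol, using finitely many realizations of $P$ and no key, produces outputs that, jointly with Eve's view, are within total variation $\zeta$ of one realization of $P'$ in which Eve's variable has been passed through a channel. No rate is required.

\bigskip

{\bf Lemma 3:} {\em If $P'$ can be prepared from $P$, then $\pi(P)\le\pi(P')$.}

\bigskip

{\em Proof:} Take a protocol that uses $N$ realizations of $P'$, and supply them by $N$ independent preparations. Processing Eve's variable does not increase the error, so the new error is at most $\epsilon+2N\zeta$. The numbers $w$ and $k$ are unchanged, and $\zeta$ is arbitrary. $\Box$

\section{The price for a family of multipartite distributions}

\subsection{Notation and definitions}
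\label{notation}

In the family of \cite{MA} each party holds one bit. Let $T\subset\Q$ be the set of parties whose bit is $1$. The probability of $T$ is proportional to a weight $\lambda_T\ge0$, where
\[
\lambda_T=\lambda_{\Q\setminus T},\qquad \lambda_\emptyset=\lambda_\Q=1 .
\]
Eve receives the symbol $*$ if $T$ is $\emptyset$ or $\Q$, and otherwise she learns $T$. In the notation of \cite{MA}, $\lambda_T=\Omega_{[s]}/\Omega_{[0]}$.

It is shown there that a key can be distilled across the splitting $(T,\Q\setminus T)$ exactly when $\lambda_T<1$. When $\lambda_T\ge1$ the splitting is closed: Eve replaces the symbols $T$ and $\Q\setminus T$ by $*$ with probability $1/\lambda_T$.

We use three elementary preparations.

{\em Repetition.} The parties take $m$ realizations, and keep them if each party announces that her $m$ bits are equal. This replaces $\lambda_T$ by $\lambda_T^m$, as in the repeated code protocol of \cite{Maurer,MA}.

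{\em Filtering.} Party $i$ accepts a realization with probability proportional to $u_i>0$ if her bit is $1$, and to $1$ if it is $0$. The realization is kept if all accept. Repetition followed by filtering produces the weights
\begin{equation}
q(T)=\lambda_T^m\prod_{i\in T}u_i ,
\label{q}
\end{equation}
and Eve's variable is the same function of $T$ as before.

{\em Mixing.} With some probability, a party announces $T$ or $\Q\setminus T$ at random, and everybody outputs the corresponding bit instead of using a realization. In this way the weight of any splitting can be increased at will.

\subsection{The hidden position protocol}

Comparing data through the private channel spends key on realizations that Eve already knows. We avoid this by placing the secret in the {\em position} of a rare event, in the manner of pulse-position modulation \cite{Verdu}.

Assume $1\in\Hs$. For a distribution with weights (\ref{q}), define
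\begin{align*}
\eta&=\Pr[\,T\ne\Q\mid 1\in T\,],\\
\mu&=\Pr[\,T=\emptyset\mid 1\notin T\,],\\
\nu&=\Pr[\,T\cap\Hs=\emptyset,\ T\cap\G\ne\emptyset\mid 1\notin T\,].
\end{align*}

\bigskip

{\bf Lemma 4:} {\em For every integer $M\ge2$, the price of this distribution satisfies
\begin{equation}
\frac1\pi\ \ge\ 1-2\eta-M\nu-\frac{\log(2/\mu)}{\log M}.
\label{hidden}
\end{equation}
If $\Hs=\{1\}$ and the right-hand side is positive, then $\pi=0$.}

\bigskip

{\em Proof:} Party $1$ publicly discards blocks of $M$ realizations until she finds one in which exactly one of her bits is $1$. By Lemma 3 we may treat such blocks as given. The position $t$ of that bit is uniform. Given $t$, the sets $T_1,\ldots,T_M$ are independent, with $T_t$ conditioned to contain party $1$ and the others conditioned not to. The parties proceed as follows.
\begin{enumerate}
\item Party $1$ sends $t$ to the rest of $\Hs$ by one-time pad, spending key of entropy $\log M$.
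\item Each member of $\Hs$ sets her $t$-th bit to $0$ and broadcasts her $M$ bits. Let $U$ be the set of positions where all the broadcast strings are $0$.
\item Each member of $\G\setminus\Hs$ guesses that $t$ is the first position in $U$ where her own bit is $1$. If there is none, she guesses arbitrarily.
\end{enumerate}
We always have $t\in U$. A guess can be wrong only if $T_t\ne\Q$, or if some other $T_s$ misses $\Hs$ and meets $\G$. By Fano's inequality, the entropy of $t$ given any one guess is at most $(\eta+M\nu)\log M+\log2$.

Now reveal to Eve whether $T_t=\Q$, and suppose that this holds. Let $V$ be the set of positions where she sees $*$. Then $t\in V$, and $T_s=\emptyset$ at the other positions of $V$. The broadcast strings vanish on $V$, and she knows them already outside $V$. The ciphertext is independent of the block. So the discussion tells her nothing new.

In this case, the joint probability of $t\in V$ and of her string of symbols is
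\[
\frac{1}{M}\,\mu^{|V|-1}\prod_{s\notin V}\Pr[\,T=T_s\mid1\notin T\,].
\]
This does not depend on $t$, so $t$ is uniform on $V$ given her view. The variable $|V|-1$ is binomial with parameters $M-1$ and $\mu$, whence
\[
\Ex\,\frac1{|V|}=\frac{1-(1-\mu)^M}{M\mu}\le\frac1{M\mu}.
\]
By Jensen's inequality,
\begin{equation}
\Ex\log|V|\ge\log(M\mu).
\label{V}
\end{equation}
The entropy of $t$ given Eve's view is therefore at least $(1-\eta)\log(M\mu)$, which is at least $(1-\eta)\log M-\log(1/\mu)$.

Repeat the three steps on many independent blocks and apply (\ref{oneway}) with $X=t$. Dividing the resulting rate by the cost $\log M$ gives (\ref{hidden}). If $\Hs=\{1\}$, step 1 is empty and no key is spent. $\Box$

\subsection{Extension without loss}

{\bf Theorem 5:} {\em Suppose that either (a) $\lambda_T\le1$ for all $T$, or (b) no $\lambda_T$ lies strictly between $0$ and $1$. Then the price of extending a key from $\Hs$ to $\G$ is
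\begin{itemize}
\item $\infty$, if some closed splitting has all of $\Hs$ on one side and a member of $\G$ on the other;
\item $0$, if no closed splitting has members of $\G$ on both sides;
\item $1$, in all other cases.
\end{itemize}}

{\em Proof:} Lemma 2 gives the first case and the lower bound in the third. Suppose now that we are not in the first case. Every $T$ that misses $\Hs$ and meets $\G$ then has $\lambda_T<1$. Let $\lambda$ be the largest of these weights, or $0$ if there is no such $T$. Let $L\ge1$ be the largest of all the weights.

In (\ref{q}) choose $u_1=1$, and $u_i=u=mL^m$ for $i\ne1$. Then $q(\Q)=u^{n-1}$, while every other $T$ containing party $1$ has $q(T)\le L^mu^{n-2}$. Also $q(\emptyset)=1$, and $q(T)\le\lambda_T^mu^{n-1}\le u^n$ for all $T$. Hence
\[
\eta\le 2^n/m,\qquad 1/\mu\le(2u)^n,\qquad \nu\le\lambda^m(2u)^n .
\]
Under (a) we have $u=m$. Take $M=\lceil\xi^m\rceil$, where $\xi>1$ and $\xi\lambda<1$. Under (b) we have $\lambda=0$, so $\nu=0$. Take $M=2^{m^2}$. In both cases the right-hand side of (\ref{hidden}) tends to $1$ as $m\to\infty$. Lemmas 3 and 4 give $\pi\le1$.

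If no closed splitting divides $\G$, the same argument applies with $\{1\}$ in place of $\Hs$, and gives $\pi=0$. $\Box$

\subsection{Extension at a loss}

Without (a) or (b) the conclusion can fail. Consider three parties, Alice, Bob and Clare, and let Bob and Clare hold the key that is to be extended to all three. For $0\le\lambda<1\le L$, let $P_{\lambda,L}$ be the following member of the family.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
$ABC$ & $E$ & weight of each outcome\\ \hline\hline
$000,\ 111$ & $*$ & $1$\\ \hline
$100,\ 011$ & $ABC$ & $\lambda$\\
$010,\ 101$ & $ABC$ & $L$\\
$001,\ 110$ & $ABC$ & $L$\\ \hline
\end{tabular}
\end{center}
The splittings $B|AC$ and $C|AB$ are closed, so no pair can distill a key. The splitting $A|BC$ is distillable, so the distribution cannot be created by LOPC. Thus every $P_{\lambda,L}$ has bound information. The example of \cite{ACM} is $P_1=P_{0,1}$.

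Theorem 5 gives price $1$ when $\lambda=0$ or $L=1$. For $\lambda>0$ put
\[
\rho=\frac{\log L}{\log(1/\lambda)} .
\]
The next lemma shows that, for large $\rho$, the public discussion must leak about $\rho$ bits of the old key for each bit of the new one.

Its proof uses auxiliary observers, as do \cite{GA,PGR}. Their Gaussian form is the Hubbard--Stratonovich transformation of statistical mechanics. We also splice two runs of the protocol, as in the cut-and-paste arguments of communication complexity \cite{BJKS}.

\bigskip

{\bf Lemma 6:} {\em Let $\lambda>0$ and $\rho\ge5/2$. There is a variable $J$ that closes the splitting $B|AC$ of $P_{\lambda,L}$ and such that every protocol satisfies
\[
I(W:F|J)\ \ge\ \left(\rho-\tfrac94\right)(k-2\delta).
\]}

{\em Proof:} In this proof the bits take the values $\pm1$, and $\Nor(x,v)$ is the normal law with mean $x$ and variance $v$ in each coordinate. Put
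\[
\sigma=\sqrt{2\log L},\qquad \tau=\sqrt{\tfrac12\log(1/\lambda)},\qquad
\theta_0=\frac\tau\sigma,\qquad\theta_1=\frac{3\tau}\sigma .
\]
Then $\theta_0^2=1/(4\rho)$ and $\theta_1^2=9/(4\rho)$, so $\theta_0^2+\theta_1^2\le1$.

\medskip

{\em Step 1: two observers.} Define $J$ on each realization $(a,b,c)$ as follows. If $a\ne c$, then $J=(a,b,c)$. If $a=c$, then $J$ is a real number with law $\Nor(\sigma s,1)$, where $s=(b-a)/2$. Eve always knows $s$ and whether $a=c$, so she can generate $J$.

When $a=c$ the weight of the outcome is $e^{\sigma^2s^2/2}$. Its joint density with $J=j$ is therefore proportional to
\[
e^{\sigma^2s^2/2}\,e^{-(j-\sigma s)^2/2}=e^{-j^2/2}\,e^{\sigma jb/2}\,e^{-\sigma ja/2}.
\]
Hence $J$ closes $B|AC$. We write $\gamma=I(W:F|J)$.

The second observer is fictitious. It receives $O$ with law $\Nor(\phi(a,b,c),1)$, where
\[
\phi(a,b,c)=\tau\Big(a+\frac{b+c}2\Big).
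\]
The weight of $(a,b,c)$ is $e^{\tau^2a(b+c)/2}$ times a function of $(b,c)$. This factor cancels the only term of $e^{-(o-\phi)^2/2}$ that couples $a$ to $(b,c)$. So $O$ separates $A|BC$, and Lemma 1 shows that
\begin{equation}
K_A\mbox{ and }K_B\mbox{ are independent given }(O,F).
\label{indep}
\end{equation}

There are two ways to generate $O$ from $J$. The channel $S_0$ uses $(J,A)$, and the channel $S_1$ uses $(J,B)$. When $J$ reveals the outcome, both sample $O$ directly. When $J=j$ is real, they output
\begin{equation}
S_0:\ \Nor(2\tau a+\theta_0j,\ 1-\theta_0^2),\qquad
S_1:\ \Nor(2\tau b-\theta_1j,\ 1-\theta_1^2).
\label{S}
\end{equation}
Averaging either law over $j\sim\Nor(\sigma s,1)$ gives $\Nor(\tau(3a+b)/2,1)$, which is the law of $O$ when $a=c$.

\medskip

{\em Step 2: splicing two runs.} Let $\Xi=(X_A,X_B,X_C,W)$. Draw a second copy $\Xi'=(X'_A,X'_B,X'_C,W')$ from the law of $\Xi$ given $(J,F)$, conditionally independently of $\Xi$. Primes will denote the bits and keys of the second copy. Consider the hybrid
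\[
\Theta=(X_A,X_C,W,\ X'_B,W',\ F).
\]
We claim that
\begin{equation}
\Ex\,D\big(P_{J|\Theta}\,\big\|\,P_{J|ABC}(\cdot|A,B',C)\big)\le\gamma ,
\label{hyb}
\end{equation}
where $P_{J|ABC}$ is the channel of Step 1, applied to each realization.

Write $y$ for a value of $(X_A,X_C)$, $x$ for a value of $X'_B$, and $v,v'$ for values of $W,W'$. Let $R$ be the law obtained by running the protocol when Bob and Clare hold {\em independent} keys $v'$ and $v$. The parties' rules are extended arbitrarily to transcripts that cannot otherwise occur. With Bob's factor $g_f$ and the other factor $h_f$ from Lemma 1,
\[
R=P(j)\,P(v)\,P(v')\,P(x|j)\,P(y|j)\,g_f(x,v')\,h_f(y,v).
\]
Let $\bar g_f(j,v)$ and $\bar h_f(j,v)$ be the averages of $g_f$ and $h_f$ over $P(x|j)$ and $P(y|j)$. Their product is $P(f|j,v)$. The actual law of $(J,\Theta)$ is
\[
P(j)P(v)P(y|j)\,h_f(y,v)\,\bar g_f(j,v)\cdot
\frac{P(v')P(x|j)\,g_f(x,v')\,\bar h_f(j,v')}{P(f|j)} .
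\]
Since $(J,F,W')$ has the same law as $(J,F,W)$, we get
\[
D(P_{J\Theta}\|R)
=\Ex\log\frac{\bar g_F(J,W)\,\bar h_F(J,W')}{P(F|J)}
=\Ex\log\frac{P(F|J,W)}{P(F|J)}=\gamma .
\]
Each logarithm is integrable, because $\bar g,\bar h\le1$ and $F$ is finite. Under $R$, the law of $J$ given $\Theta$ is $P_{J|ABC}(\cdot|A,B',C)$. The chain rule now gives (\ref{hyb}).

\medskip

{\em Step 3: one observation for both runs.} Fix one of the finitely many values of $\Theta$. Where $A\ne C$ we have $J=(A,B',C)$. On the remaining positions define the vector
\[
Z=J-\sigma(B'-A)/2 ,
\]
and let $p_\Theta$ be its conditional law. Then (\ref{hyb}) says that $\Ex D(p_\Theta\|\Nor(0,1))\le\gamma$. On these positions, the channels (\ref{S}) applied to $(J,A)$ and $(J,B')$ output
\[
\Nor\big(\phi(A,B',C)+\theta_0Z,\ 1-\theta_0^2\big)
\quad\mbox{and}\quad
\Nor\big(\phi(A,B',C)-\theta_1Z,\ 1-\theta_1^2\big).
\]

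Apply Lemma 10 of the Appendix to $p_\Theta$, obtaining vectors $(Z_0,Z_1,G)$. Let $J_0$ and $J_1$ be the values of $J$ that correspond to $Z_0$ and $Z_1$. Each pair $(\Theta,J_i)$ has the law of $(\Theta,J)$. Define $O^*$ as $\phi(A,B',C)$ plus $G$ on the positions with $A=C$, and plus independent standard normal noise on the others. Put
\[
D_0=\Ex D\big(P_{O^*|\Theta J_0}\,\|\,S_0(\cdot|J_0,A)\big),\qquad
D_1=\Ex D\big(P_{O^*|\Theta J_1}\,\|\,S_1(\cdot|J_1,B')\big).
\]
Since $(\theta_0+\theta_1)^2/4=1/\rho$, Lemma 10 gives
\begin{equation}
D_i\le\frac{\gamma}{\rho(1-\theta_i^2)}\le\frac{\gamma}{\rho-9/4},\qquad i=0,1.
\label{Dup}
\end{equation}

\medskip

{\em Step 4: the two runs have different keys.} Both $K_A$ and $K'_B$ are functions of $\Theta$. Define
\[
\Delta=H(K_A|F,O^*)-H(K'_B|F,O^*).
\]
Complete $(\Theta,J_0)$ by drawing $X_B$ from its original conditional law given $(\Theta,J)$, using fresh randomness. Then $(\Xi,J_0,K'_B)$ has the original law of $(\Xi,J,K'_B)$. Conditioning also on $X_B$ does not change $D_0$. By convexity and the chain rule,
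\begin{align*}
D_0&\ge\Ex D\big(P_{O^*|\Xi J_0K'_B}\,\|\,S_0\big)\\
&=I(K'_B:O^*|\Xi,J_0)+\Ex D\big(P_{O^*|\Xi J_0}\,\|\,S_0\big)\\
&\ge I(K'_B:O^*|\Xi,J_0)+D(P_{\Xi O^*}\|P_{\Xi O}).
\end{align*}
In the last line we averaged over $J_0$ given $\Xi$, which turns $S_0$ into the channel of $O$.

The transcript is a function of $\Xi$, and the two runs are independent given $(J,F)$. So $H(K'_B|\Xi,J_0)=H(K_B|J,F)\ge k-\delta$, and
\[
I(K'_B:O^*|\Xi,J_0)\ge k-\delta-H(K'_B|F,O^*).
\]
For the second term, pass from $\Xi$ to $(K_A,K_B,F)$. The relative entropy from a joint law to any product law is at least the mutual information. Hence (\ref{indep}) and (\ref{fano}) give
\[
D(P_{\Xi O^*}\|P_{\Xi O})\ge I(K_A:K_B|F,O^*)\ge H(K_A|F,O^*)-\delta .
\]
Altogether $D_0\ge k-2\delta+\Delta$.

Now complete $(\Theta,J_1)$ instead, by drawing $(X'_A,X'_C)$. The same argument, with $S_1$ in place of $S_0$, gives
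\[
D_1\ge I(K_A:O^*|\Xi',J_1)+I(K'_A:K'_B|F,O^*)\ge k-2\delta-\Delta .
\]
The term $\Delta$ cancels in the sum, so $D_0+D_1\ge2(k-2\delta)$. Comparison with (\ref{Dup}) proves the lemma. $\Box$

\bigskip

The hidden position protocol matches this bound up to an additive constant in the price.

\bigskip

{\bf Theorem 7:} {\em For $0<\lambda<1\le L$, the price of extending a key of Bob and Clare to Alice satisfies
\[
\max\left\{1,\ \rho-\tfrac32\right\}\ \le\ \pi(P_{\lambda,L})\ \le\ \min\left\{1+2\rho,\ \rho+\tfrac32\right\}.
\]}

{\em Proof:} Lemma 2 gives $\pi\ge1$, which is the lower bound when $\rho\le5/2$. For larger $\rho$, Lemma 6 and (\ref{budget}) give $w\ge(\rho-5/4)(k-2\delta)$. Since $\delta/k\to0$, it follows that $\pi\ge\rho-5/4$.

For the upper bounds we use Lemmas 3 and 4, with Bob as party $1$. Write $l=\lambda^m$ and $\Lambda=L^m$, and take $u_A=x$, $u_B=1$, $u_C=y$. The weights (\ref{q}) are:
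\begin{center}
\begin{tabular}{|c|cccc|}\hline
$AC$ & $00$ & $10$ & $01$ & $11$\\ \hline\hline
$B=0$ & $1$ & $lx$ & $\Lambda y$ & $\Lambda xy$\\
$B=1$ & $\Lambda$ & $\Lambda x$ & $ly$ & $xy$\\ \hline
\end{tabular}
\end{center}
Therefore
\[
\eta\le\frac lx+\frac\Lambda y+\frac\Lambda{xy},\qquad
\frac1\mu=1+lx+\Lambda y+\Lambda xy,\qquad \nu=\mu lx .
\]

First take $x=ml$, $y=\Lambda/l$ and $M=\lfloor\Lambda^2/(m^2l^3)\rfloor$. For large $m$ we have $x\le1$, so $\Lambda^2/l\le1/\mu\le4\Lambda^2/l$. Also $\eta\le l+2/m$ and $M\nu\le1/m$. The right-hand side of (\ref{hidden}) tends to
\[
1-\frac{2\rho+1}{2\rho+3}=\frac1{\rho+3/2}.
\]

Next take $x=1$, $y=m\Lambda$ and $M=\lfloor\Lambda^2/l\rfloor$. Now $m\Lambda^2\le1/\mu\le4m\Lambda^2$, and again $\eta\le l+2/m$ and $M\nu\le1/m$. The limit is $1/(1+2\rho)$. $\Box$

\bigskip

If the two closed splittings have different weights $L\le L'$, mixing and Lemma 3 place the price between those of $P_{\lambda,L}$ and $P_{\lambda,L'}$.

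\subsection{Construction of the examples}
\label{exconstr}

{\bf Example 1.} This is Theorem 5 for $P_1=P_{0,1}$.

{\bf Example 2.} More generally, let the parties observe any finite source $(Y_A,Y_B,Y_C)$ about which Eve knows nothing. With free $P_1$, the three-party key rate per realization of this source is exactly
\begin{equation}
\min\{\,I(Y_B:Y_AY_C),\ I(Y_C:Y_AY_B)\,\}.
\label{cap}
\end{equation}
Indeed, Csisz\'ar and Narayan \cite{CN} showed that (\ref{cap}) is the key rate of Bob and Clare when Alice helps. Example 1 extends that key without loss. Conversely, $P_1$ is closed across $B|AC$ and $C|AB$, so it adds nothing to the upper bound of section 2 for these splittings.

Without $P_1$, the rate is the minimum of (\ref{cap}), of $I(Y_A:Y_BY_C)$, and of $\frac12[H(Y_A)+H(Y_B)+H(Y_C)-H(Y_AY_BY_C)]$ \cite{CN}. For three pairwise secret bits, the rates with and without $P_1$ are $2$ and $3/2$ bits.

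{\bf Example 3.} Take the fifth example of \cite{MA}, in which a splitting has weight $1$ if it divides $\{1,2\}$ and weight $0$ otherwise. Any two parties lie on opposite sides of some closed splitting, so no pair can distill a key. No closed splitting keeps $\{1,2\}$ together. Theorem 5 gives price $1$ for $\Hs=\{1,2\}$ and $\G=\Q$.

{\bf Example 4.} Take $\lambda=1/2$ and $L=2^R$ in Theorem 7.

\section{Bound information}

\subsection{Bound information cannot always be purified}
\label{purif}

Any distribution that yields a key for all the parties can be used to prepare any other. One might expect something similar among distributions with the same closed splittings, so that enough realizations of a noisy $P_{\lambda,L}$ would give one good realization of $P_1$. The price rules this out.

\bigskip

{\bf Corollary 8:} {\em Let $0<\lambda,\lambda'<1$ and $L,L'\ge1$, with corresponding ratios $\rho$ and $\rho'$.
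\begin{enumerate}
\item If $\rho>5/2$, then $P_1$ cannot be prepared from $P_{\lambda,L}$.
\item If $\rho'<\rho-3$, then $P_{\lambda',L'}$ cannot be prepared from $P_{\lambda,L}$.
\item For integers $i,j\ge0$, the distribution $P_{1/2,16^j}$ can be prepared from $P_{1/2,16^i}$ if, and only if, $j\ge i$.
\end{enumerate}}

{\em Proof:} In the first two cases, Theorems 5 and 7 show that the target has a strictly lower price than the source, so Lemma 3 forbids the preparation. In the third case the ratios are $4i$ and $4j$. The second statement excludes $j<i$, and mixing gives the preparation for $j\ge i$. $\Box$

\bigskip

The third statement is Example 5.

\subsection{The quantum counterpart}

The distribution $P_1$ comes from measuring a bound entangled state of D\"ur and Cirac \cite{DC,ACM},
\[
\omega=\frac13\,|{\rm GHZ}\rangle\langle{\rm GHZ}|+\frac16\sum_{a}\sum_{b\ne c}|abc\rangle\langle abc| ,
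\]
where $|{\rm GHZ}\rangle=(|000\rangle+|111\rangle)/\sqrt2$. States of this kind can be activated by entanglement between Bob and Clare \cite{DCT}. Whether free bound entanglement makes entanglement manipulation reversible was studied in \cite{HOH}. For one particular conversion it does, because the hidden position protocol can be run coherently.

\bigskip

{\bf Theorem 9:} {\em With free copies of $\omega$, local operations and classical communication convert EPR pairs of Bob and Clare into GHZ states, and back, at asymptotic rate one.}

\bigskip

{\em Proof:} A GHZ state gives an EPR pair when Alice measures in the basis $|0\rangle\pm|1\rangle$ and announces the result.

For the other direction, fix $y>1$ and a power of two $M$. Clare applies the filter ${\rm diag}(y^{-1/2},1)$ to each copy, and failures are discarded. Bob projects blocks of $M$ copies onto the span of the strings $e_t$ with a single $1$, and failures are again discarded.

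The result is a mixture of pure states, indexed by the string of Eve's symbols in Lemma 4, with $\eta=2/(y+2)$ and $\mu=1/(1+2y)$. With probability $1-\eta$, the state on the positions in $V$ is
\[
|V|^{-1/2}\sum_{t\in V}|e_t\rangle_A|e_t\rangle_B|e_t\rangle_C ,
\]
and each other position is in a basis state with $b=0$ and $c=1$. In the remaining case Bob's $1$ is at a definite position, where Clare has $0$.

Bob coherently copies $t$ into a register and teleports it to Clare, using $\log_2M$ EPR pairs. She measures the value of the qubit to which the register points, without measuring the register. The result is $1$ exactly in the first case, and the state is not disturbed. If it is $0$, the block is discarded.

Otherwise she flips that qubit, controlled on the register, and measures all her $M$ qubits. The outcome is $0$ on $V$ and $1$ elsewhere, whatever $t$ is. She announces $V$. The parties now hold $|V|^{-1/2}\sum_{t\in V}|e_t\rangle|e_t\rangle|t\rangle$, a GHZ state of known dimension $|V|$.

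Dimensions multiply over independent blocks. A GHZ state of dimension $d$, with labels $0,\ldots,d-1$, gives $r$ qubit GHZ states with probability at least $1-2^r/d$, by measuring the quotient of the label by $2^r$. By (\ref{V}) and the law of large numbers, every rate below $(1-\eta)\log(M\mu)/\log M$ is attained. Let $M\to\infty$ and then $y\to\infty$. $\Box$

\section{Conclusions}

In the family of Masanes and Ac\'{\i}n, the list of distillable splittings does not determine what it costs to extend a key. For all their examples, an extension that is possible at all involves no loss. For symmetric three-party distributions with the same splittings as $P_1$, the price grows like $\log L/\log(1/\lambda)$. This ratio is unchanged by the repeated code protocol, and Corollary 8 shows that no other protocol lowers it by more than $3$ within this subfamily.

Several questions remain open. We have not found the exact price inside the window of Theorem 7, and we do not know whether $\rho$ can be lowered at all. For unequal closed weights our bounds need not be close. Finally, Theorem 5 concerns a key held by one group. We do not know whether the keys of several disjoint groups can be merged without loss whenever the splittings allow it.

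\section*{Appendix: A Gaussian coupling}

We use F\"ollmer's representation of relative entropy \cite{Follmer}, in the form given by Lehec \cite[Proposition 1, Theorem 2 and Lemma 10]{Lehec}. Let $\beta$ be a standard Brownian motion in $\mathbb R^d$ on a filtered probability space. If $u$ is an adapted process and $p$ is the law of $\beta_1+\int_0^1u_t\,dt$, then
\begin{equation}
D(p\|\Nor(0,1))\le\frac12\,\Ex\int_0^1|u_t|^2dt .
\label{follmer}
\end{equation}
Every $p$ of finite relative entropy has such a representation, on some space, for which equality holds. The idea of combining two independent representations comes from Lehec's proof of Shannon's inequality.

\bigskip

{\bf Lemma 10:} {\em Let $p$ be a law on $\mathbb R^d$ with $D=D(p\|\Nor(0,1))<\infty$. Let $\theta_0,\theta_1>0$ satisfy $\theta_0^2+\theta_1^2\le1$. There are random vectors $Z_0,Z_1,G$ such that $Z_0$ and $Z_1$ each have law $p$, and for $i=0,1$,
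\[
\Ex\,D\Big(P_{G|Z_i}\,\Big\|\,\Nor\big((-1)^i\theta_iZ_i,\ 1-\theta_i^2\big)\Big)
\le\frac{(\theta_0+\theta_1)^2}{4(1-\theta_i^2)}\,D .
\]}

{\em Proof:} Take two independent representations $(\beta^i,u^i)$ of $p$ with equality in (\ref{follmer}), and a third independent Brownian motion $\beta^2$. Put $U_i=\int_0^1u^i_t\,dt$ and $\theta_2=(1-\theta_0^2-\theta_1^2)^{1/2}$, and define
\[
Z_i=\beta^i_1+U_i,\qquad
G=\theta_0\big(\beta^0_1+\tfrac12U_0\big)-\theta_1\big(\beta^1_1+\tfrac12U_1\big)+\theta_2\beta^2_1 .
\]
Then
\begin{align*}
G-\theta_0Z_0&=(-\theta_1\beta^1_1+\theta_2\beta^2_1)-\tfrac12(\theta_0U_0+\theta_1U_1),\\
G+\theta_1Z_1&=(\theta_0\beta^0_1+\theta_2\beta^2_1)+\tfrac12(\theta_0U_0+\theta_1U_1).
\end{align*}
Condition on the whole representation $(\beta^i,u^i)$. After division by $(1-\theta_i^2)^{1/2}$, the line containing $Z_i$ is the endpoint of a standard Brownian motion with an adapted drift. By (\ref{follmer}), the average conditional relative entropy is at most
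\[
\frac1{8(1-\theta_i^2)}\,\Ex\int_0^1|\theta_0u^0_t+\theta_1u^1_t|^2dt
\ \le\ \frac{(\theta_0+\theta_1)^2\,2D}{8(1-\theta_i^2)},
\]
where we used Minkowski's inequality. By convexity, conditioning only on $Z_i$ cannot increase this average. $\Box$

\end{document}
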